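\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Local GOE statistics for stochastic matrices from the circular and balanced chiral ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the symmetric stochastic matrix $M_{ij}=|U_{ij}|^2$, where $U$ is uniformly distributed on a compact symmetric space of class AI, AII, AIII, BDI or CII. For the two circular classes, and for the three chiral classes with balanced signature $|a-b|\le1$, we prove a local semicircle law on the optimal scale, delocalization of all eigenvectors, and a Tracy--Widom law for the second largest eigenvalue. In the same cases the bulk correlations at fixed energy are those of the Gaussian Orthogonal Ensemble, except in class CII, where they are those of two independent superposed GOE spectra. This proves the semicircle conjecture of Oliveira and Novaes and extends it to individual eigenvalues. For unbalanced signature we identify the limiting density as the free convolution of a Gaussian and a semicircle; local statistics are not treated in that case.
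\end{abstract}

\section{Introduction}

The squared moduli of the elements of a unitary matrix $U$ are the transition probabilities of a Markov chain. In the theory of quantum graphs this chain is the classical counterpart of the quantum evolution \cite{uzy,tanner}. Its transition matrix $M$ has the Perron--Frobenius eigenvalue $1$, and the other eigenvalues, which form the reduced spectrum, govern the approach to equilibrium.

Random stochastic matrices have been studied in several forms. The circular law holds for independent rows \cite{BCC} and for the uniform measure on bistochastic matrices \cite{nguyen}. For Haar unitary $U$, Berkolaiko proved that the spectral gap of $M$ tends to $1$ \cite{greg}, and the spectra at finite dimension were examined in \cite{zycz}.

Oliveira and Novaes \cite{ON} took $U$ from a compact symmetric space, which makes $M$ symmetric. From simulations and the first few moments, they conjectured that the reduced spectrum behaves like that of the Gaussian Orthogonal Ensemble (GOE), and in particular follows the semicircle law. This was predicted for the circular ensembles and for the chiral ensembles with zero asymmetry. For nonzero asymmetry they found densities which they did not identify.

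Later work gives access to the macroscopic spectrum of related matrices. Speicher and Wendel \cite{SW} found the limiting density of entrywise polynomials of orthogonally invariant matrices with the diagonal removed, a setting which includes the off-diagonal part of class BDI. The traffic distribution of unitarily invariant matrices \cite{CDM} carries similar information. These are moment methods, and they do not resolve individual eigenvalues. Local universality is known for correlated matrices under assumptions on the decay of correlations \cite{AEK,che,EKS,EHR}. Here, however, unitarity ties all the elements together. In class BDI, for example, $M$ is a function of at most $N^2/4$ parameters, half as many as a generic symmetric matrix. We know of no earlier result on the local statistics of these ensembles.

We determine the bulk and edge statistics for the circular and the balanced chiral ensembles. They are those of the GOE, with one correction: in class CII the spectrum consists of two parts, whose bulk statistics are asymptotically independent. We also identify the densities of the unbalanced chiral ensembles.

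No Weingarten functions are used. Up to a small remainder, the centered elements of $M$ are eigenfunctions of the Laplacian of the symmetric space. As in Stein's method for eigenfunctions \cite{meckes09,LNP}, this gives an exact integration by parts formula. It differs from the Gaussian one mainly by a tensor made of products of four elements of $U$ around a cycle. This tensor is not small compared with the GOE covariance in operator norm, but we show that it is small on all delocalized vectors at once. Its dependence on the eigenvectors of $M$ therefore never has to be analyzed.

The overall plan is the three-step strategy of \cite{EY}, with the relaxation step supplied by \cite{LSY,LY}. For the local law we use recursive moment estimates \cite{HKR,LS}. We apply them to a differential equation for the resolvent, a static version of the equation behind the method of characteristics \cite{SoWa}. The comparison step is close in spirit to the one used for regular graphs in \cite{BHKY}.

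The ensembles are defined in Section 2 and the results are stated in Section 3. Section 4 contains the integration by parts formula and Section 5 the tensor estimates. The local law is proved in Section 6 and universality in Section 7. Section 8 treats unbalanced signatures, and Section 9 concludes.

\section{Symmetric Lie-stochastic ensembles}

Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or $\mathbb H$, of real dimension $\beta=1,2,4$. Each symmetric space is realized as a connected set $\X$ of unitary matrices in a real subspace $\Sp\subset\mathbb F^{N\times N}$.

For the circular classes AI and AII, $\Sp$ consists of the complex symmetric or antisymmetric matrices ($N$ is even for AII), and $\X$ of all unitary matrices in $\Sp$. For the chiral classes BDI, AIII and CII, $\Sp$ consists of the Hermitian matrices over $\mathbb R$, $\mathbb C$ and $\mathbb H$. Then $\X$ consists of those with $a$ eigenvalues $+1$ and $b=N-a$ eigenvalues $-1$. We call a chiral ensemble \emph{balanced} if $|a-b|\le1$. In all cases $U$ has the invariant distribution on $\X$, and $M_{ij}=|U_{ij}|^2$ is symmetric and bistochastic.

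These are the ensembles of \cite{ON}, except that class CII is defined there through the complex $2N\times2N$ form of $U$. Write $U=U'+U''\mathbf j$ with $U',U''$ complex. With moduli taken entrywise, the stochastic matrix of \cite{ON} is
\be\label{CII}
\begin{pmatrix}|U'|^2&|U''|^2\\|U''|^2&|U'|^2\end{pmatrix}\simeq M\oplus M^-,\qquad M^-=|U'|^2-|U''|^2,
\ee
where the similarity is given by the vectors $(x,\pm x)/\sqrt2$. Thus CII has two \emph{blocks}, and every other class has one.

We write any block as $M^\iota_{ij}=\re(\overline{U_{ij}}\,\iota U_{ij})$. Here $\iota$ is the identity for $M$, and $\iota q=\mathbf i q\mathbf i^{-1}$ for $M^-$. The reduced spectrum lives on the space $\V=\one^\perp\subset\mathbb R^N$ for $M$, where $\one=(1,\dots,1)^T$, and on $\V=\mathbb R^N$ for $M^-$. Put $n=\dim\V$ and
\be\label{H}
H=\sqrt\ell\,\Big(M^\iota-\frac\gamma\ell\Big)\Big|_{\V},\qquad \ell=\frac{\beta N}2+\gamma,
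\ee
with the following constants.
\begin{center}
\begin{tabular}{c|cccccc}
 &AI&AII&BDI&AIII&CII, $M$&CII, $M^-$\\\hline
$\gamma$&$1$&$-1$&$1/2$&$0$&$-1$&$1$\\
$\ell$&$N+1$&$N-1$&$(N+1)/2$&$N$&$2N-1$&$2N+1$
\end{tabular}
\end{center}
Operators on $\V$ are extended by zero to $N\times N$ matrices.

\section{Main results}

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $H$. Let $\rho(E)=\sqrt{4-E^2}/2\pi$ be the semicircle density and $m(z)=\int\rho(x)(x-z)^{-1}dx$. We always write $z=E+i\eta$.

\begin{theorem}[Local law]\label{local}
Consider any block of a circular or balanced chiral ensemble, and let $\eps,D>0$. For large $N$, the following hold with probability at least $1-N^{-D}$:
\be
\Big|\frac1N\sum_j\frac1{\lambda_j-z}-m(z)\Big|\le\frac{N^\eps}{N\eta}\quad\text{for all }|E|\le20,\ 0<\eta\le20;
\ee
$\|H\|\le2+N^{-2/3+\eps}$; and every unit eigenvector $v\in\V$ satisfies $\|v\|_\infty\le N^{-1/2+\eps}$.
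\end{theorem}

In particular, the mean reduced trace of the $2k$-th power of a block is asymptotic to $C_kN\ell^{-k}$, with $C_k$ the Catalan number, as conjectured in \cite{ON}.

\begin{theorem}[Bulk]\label{bulk}
Consider any block of a circular or balanced chiral ensemble, and let $E_N\to E\in(-2,2)$. All correlation functions of the point process $\{N\rho(E)(\lambda_j-E_N)\}_j$ converge vaguely to those of the GOE bulk process of unit density. In class CII, the joint correlation functions of the two blocks converge to those of two independent copies of this process. The two blocks may use different sequences $E_N$.
\end{theorem}

The bulk statistics of the full matrix (\ref{CII}) are therefore those of a superposition of two independent GOE spectra.

\begin{theorem}[Edge]\label{edge}
Consider any block of a circular or balanced chiral ensemble, and fix $k$. The vector $\big(N^{2/3}(\lambda_j-2)\big)_{j\le k}$ has the same limit in distribution as for the GOE. The same holds at the lower edge.
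\end{theorem}

Consequently the second largest eigenvalue of the stochastic matrix equals
\be\label{second}
\frac2{\sqrt\ell}+\frac\gamma\ell+\frac{\chi_N}{N^{2/3}\sqrt\ell},
\ee
where $\chi_N$ converges to the GOE Tracy--Widom law \cite{TW}. The middle term is the small shift visible in the histograms of \cite{ON}, and it is larger than the fluctuations. In class CII it places the upper edge of $M^-$ above that of $M$, so (\ref{second}) holds for the matrix (\ref{CII}) with $\gamma=1$ and $\ell=2N+1$.

\begin{theorem}[Unbalanced density]\label{global}
Consider any block of a chiral ensemble with $\alpha_N=(a-b)/N\to\alpha\in(-1,1)$. The empirical eigenvalue distribution of $\sqrt\ell\,(M^\iota-\alpha_N^2)$ converges weakly, in probability, to the free convolution of the centered Gaussian law of variance $4\alpha^2(1-\alpha^2)$ with the semicircle law of variance $(1-\alpha^2)^2$.
\end{theorem}

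The second and fourth moments of this law are $(1-\alpha^2)(1+3\alpha^2)$ and $2(1-\alpha^2)^2(17\alpha^4+6\alpha^2+1)$. They agree with the shifted moments computed in \cite{ON} for class AIII. A law of the same type occurs for random Markov generators \cite{BDJ}.

\section{Geometric preliminaries}

Until Section 8, chiral ensembles are balanced unless we say otherwise.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Euclidean or Hilbert--Schmidt norm, and $A\circ B$ for the entrywise product. We put $J=\one\one^T$ and $v\odot w=(vw^T+wv^T)/2$. The notation $X\prec Y$, or $X=O_\prec(Y)$, means that $\mathbb P(|X|>N^\eps Y)\le N^{-D}$ for all $\eps,D>0$ and large $N$. When such a bound involves arbitrary matrices or vectors, the exceptional event does not depend on them. All quantities below have moments bounded by powers of $N$, so exceptional events are negligible in expectations.

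\subsection{Concentration}

We give $\X$ the metric $\re\Tr Z^*Z'$. Haar measure on $SO(N)$, $U(N)$ and the compact symplectic group satisfies a logarithmic Sobolev inequality with constant $C/N$ \cite[Chapter 5]{meckesbook}. The law of $U$ is its image under a $2$-Lipschitz map, $V\mapsto VU_0V^T$ or $V\mapsto VU_0V^*$. Hence, for any signature,
\be\label{conc}
\operatorname{Var}f\le\frac CN\,\E|\nabla f|^2,\qquad \mathbb P(|f-\E f|>x)\le2e^{-cNx^2/\operatorname{Lip}(f)^2}.
\ee
The mean of $U$ is $0$ or $(a-b)I/N$. It follows that
\be\label{max}
U_{\max}:=\max_{ij}|U_{ij}|\prec N^{-1/2},\qquad \E|U_{ij}|^4\le CN^{-2}.
\ee

Fix a block, and an orthonormal basis $(\mathsf E_p)$ of the real symmetric operators on $\V$. We write $A_p=\Tr A\mathsf E_p$. Let $W$ be a GOE matrix on $\V$, independent of $U$, whose coordinates $W_p$ are independent centered Gaussians of variance $2/N$. For functions of $(U,W)$ define the bilinear form
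\be
\Gamma(f,f')=\frac1\ell\,\nabla_Uf\cdot\nabla_Uf'+\frac2N\sum_p\frac{\partial f}{\partial W_p}\frac{\partial f'}{\partial W_p}=:\sum_e\partial_ef\,\partial_ef',
\ee
and put $\Gamma(f)=\Gamma(f,\bar f)$. By tensorization, $\operatorname{Var}f\le C\,\E\Gamma(f)$. The following matrix version, with its proof by symmetrization, is due to Huang and Tropp \cite{HT}.

\begin{lemma}\label{poinc}
Let $F(U,W)$ be a smooth real square matrix of size at most $N^2$, with $F$ and its derivatives bounded by a power of $N$. Let $\kappa\ge1/N$ be deterministic. If $\sum_r\Gamma((Fx)_r)+\sum_r\Gamma((F^Tx)_r)\prec\kappa^2\|x\|_2^2$ for all $x$, then $\|F-\E F\|\prec\kappa$.
\end{lemma}

\begin{proof}
By passing to $\left(\begin{smallmatrix}0&F\\F^T&0\end{smallmatrix}\right)$ we may assume that $F$ is symmetric. Let $Z$ be the difference of two independent copies of $F$. Then $\Sigma=\sum_e(\partial_eZ)^2$, with derivatives in both copies, satisfies $\|\Sigma\|\prec\kappa^2$. For odd $q$ we have $\E Z^q=0$, and the Poincar\'e inequality gives
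\[
\E\Tr Z^{2q}\le C\,\E\sum_e\|\partial_e(Z^q)\|_2^2\le Cq^2\,\E\Tr\Sigma Z^{2q-2}.
\]
The last step uses $\big(\frac{x^q-y^q}{x-y}\big)^2\le\frac{q^2}2(x^{2q-2}+y^{2q-2})$ in an eigenbasis of $Z$. H\"older's inequality yields $\E\Tr Z^{2q}\le(Cq^2)^q\,\E\Tr\Sigma^q$. Now apply the inequalities of Jensen and Markov with $q$ large.
\end{proof}

\subsection{The Laplacian}

The map $Z\mapsto UZ^*U$ is an orthogonal involution of $\Sp$, and the tangent space of $\X$ at $U$ is its $-1$ eigenspace. The tangent projection is thus
\be\label{proj}
\mathcal P Z=\tfrac12(Z-UZ^*U).
\ee
For tangent $Z$, the curve $x\mapsto Ue^{xU^*Z}$ lies in $\X$ and has the normal acceleration $-ZZ^*U$ at $x=0$. Let $(Z^e)$ be an orthonormal tangent basis, and $\langle p,q\rangle=\re\bar pq$. Then
\be\label{lap0}
\Delta U=-\sum_eZ^e(Z^e)^*U,\qquad \Delta M^\iota_{ij}=2\langle\iota U_{ij},\Delta U_{ij}\rangle+2\sum_e\langle Z^e_{ij},\iota Z^e_{ij}\rangle.
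\ee

\emph{Circular ensembles.} Here the involution is antilinear, so $(Z^e)$ is also a complex orthonormal basis of $\Sp$. The sums in (\ref{lap0}) can then be computed in the standard basis of $\Sp$. This gives $\sum_e|Z^e_{ij}|^2=(1+\gamma\delta_{ij})/2$ and $\Delta U=-(N+\gamma)U/2$.

\emph{Chiral ensembles.} In an eigenbasis of $U$ the tangent vectors are block off-diagonal. Hence $\sum_eZ^e(Z^e)^*=\frac\beta2(bI_a\oplus aI_b)$ in that basis, and
\be\label{lapU}
\Delta U=-\tfrac\beta4\big(NU-(a-b)I\big).
\ee
Put $d_i=U_{ii}\in\mathbb R$. Let $\beta'$ be the trace of $\iota$ as a real linear map, so that $\beta'=\beta$ for $M$ and $\beta'=0$ for $M^-$. For $i\neq j$ and $p=U_{ij}$, the compression of $2\mathcal P$ to the $(i,j)$ element is the map $q\mapsto q-d_id_jq-p\bar qp$. Since $p\bar qp=2\langle p,q\rangle p-|p|^2q$, we obtain
\[
\sum_e\langle Z^e_{ij},\iota Z^e_{ij}\rangle=\tfrac14\big[\beta'(1-d_id_j)+(\beta'-2)M^\iota_{ij}\big].
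\]
For $i=j$ the sum is $(1-d_i^2)/2$, which exceeds this expression by $(2-\beta')/4=\gamma/2$.

Set $d=0$ for the circular classes. Then for all classes and signatures,
\be\label{lap}
\Delta M^\iota=-\ell M^\iota+\gamma I+\tfrac{\beta'}2(J-dd^T)+\tfrac\beta2(a-b)\diag d.
\ee

\subsection{Integration by parts}

The term $\beta'J$ vanishes on $\V$, and $\|d\|_2\prec1$ by (\ref{max}). Therefore
\be\label{eigen}
H=-\ell^{-1}\Delta H+R,\qquad\|R\|_2\prec N^{-1/2}.
\ee
We shall work with the interpolation $H_t=\sqrt{1-t}\,H+\sqrt t\,W$, for $0\le t\le1$. Green's formula and Gaussian integration by parts give
\be\label{ibp}
\E[\Tr(AH_t)f]=\E\big[\Gamma(\Tr AH_t,f)+\sqrt{1-t}\,\Tr(AR)f\big]
\ee
for fixed symmetric $A$ on $\V$ and smooth $f(U,W)$ with derivatives of polynomial growth.

The gradient of $\Tr AM^\iota$ is $2\mathcal P(A\circ\iota U)$. By (\ref{proj}),
\begin{align}
\tau(A,B)&:=\Gamma(\Tr AH_t,\Tr BH_t)=\frac2N\Tr AB+(1-t)\Err(A,B),\label{tau}\\
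\Err(A,B)&=2\sum_{ij}\Big(M_{ij}-\frac1N\Big)A_{ij}B_{ij}-2\sum_{ijkl}Q_{ijkl}A_{ij}B_{kl},\label{err}
\end{align}
where, with $\iota'=\iota$,
\be
Q_{ijkl}=\re\big(\overline{\iota U_{ij}}\;U_{il}\;\overline{\iota'U_{kl}}\;U_{kj}\big).
\ee
The first term in (\ref{tau}) is the covariance of the GOE.

In class CII we also need the mixed quantity $\Gamma(\Tr AH,\Tr BH')$, where $B$ and $H'$ belong to the other block, with data $\iota',\ell'$. We denote it by $\Err(A,B)$ as well. It equals $\sqrt{\ell'/\ell}$ times the right side of (\ref{err}), with $M^-_{ij}$ in place of $M_{ij}-1/N$.

\section{The four-cycle tensor}

\begin{proposition}\label{tensor}
{\rm(a)} We have $\|M-J/N\|\prec N^{-1/2}$ and $\|M^-\|\prec N^{-1/2}$.

{\rm(b)} For $\iota'=\iota$ and all complex matrices $B,C$ on $\V$,
\[
\Big|\sum Q_{ijkl}B_{ij}C_{kl}\Big|+\Big|\sum Q_{ijkl}B_{il}C_{kj}\Big|+\Big|\sum Q_{ijkl}B_{ik}C_{jl}\Big|\prec\frac{\|B\|_2\|C\|_2}N.
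\]

{\rm(c)} For all $v_1,v_2$ in the space $\V$ of one block, and all $v_3,v_4$ in that of the same or the other block,
\[
\Err(v_1\odot v_2,v_3\odot v_4)\prec N^{1/2}\prod_{r=1}^4\|v_r\|_\infty.
\]
\end{proposition}

\begin{proof}
We use two symmetries. The law of $U$ is invariant under simultaneous permutations of rows and columns. In class CII it is also invariant under conjugation by the diagonal matrix with $\mathbf j$ in one position $r$ and $1$ elsewhere. Since $\mathbf i\mathbf j\mathbf i^{-1}=-\mathbf j$, this conjugation changes the sign of $M^-_{rj}$ for $j\ne r$. It also changes the sign of $Q_{ijkl}$ when $r$ occurs exactly once among the indices, in a position that belongs to the block $M^-$.

(a) Projection to the tangent space can only shorten a gradient, so
\[
\sum_i|\nabla(M^\iota x)_i|^2\le4\sum_{ij}|U_{ij}|^2x_j^2=4\|x\|_2^2.
\]
Lemma \ref{poinc} gives $\|M^\iota-\E M^\iota\|\prec N^{-1/2}$. By the symmetries and (\ref{max}), both $\E M-J/N$ and $\E M^-$ have norm $O(1/N)$.

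\emph{The mean of $Q$.} The value $\E Q_{ijkl}$ is $O(N^{-2})$ and depends only on which indices coincide. For a partition $\pi$ of the four positions, let $\delta_\pi$ be the indicator that the indices are constant on each part. M\"obius inversion gives $\E Q=\sum_\pi c_\pi\delta_\pi$ with $c_\pi=O(N^{-2})$.

Suppose that $\pi$ has a singleton. If its position belongs to $M$, then $\delta_\pi$ vanishes on our test vectors, which are orthogonal to $\one$. If it belongs to $M^-$, then $\E Q$ vanishes on all refinements of $\pi$, so $c_\pi=0$. Only the three pairings and the one-part partition remain. Thus $\E Q$ contributes $O(N^{-1}\|B\|_2\|C\|_2)$ to each sum in (b), and $O(\prod_r\|v_r\|_\infty)$ to (c).

(b) We may take $B,C$ real. The first two sums are
\[
\re\Tr\big[(B\circ\iota U)^*U(C\circ\iota U)^*U\big]\quad\text{and}\quad\re\Tr\big[(\iota U)^*(B\circ U)(\iota U)^*(C\circ U)\big].
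\]
Both are at most $U_{\max}^2\|B\|_2\|C\|_2$ in modulus.

For the third, regard $Q$ as a matrix with rows $(i,k)$ and columns $(j,l)$. It is a signed sum of boundedly many matrices
\[
F_{ik,jl}=Z^1_{ij}Z^2_{il}Z^3_{kl}Z^4_{kj},
\]
where each $Z^r$ is one of the $\beta$ real components of $U$. In particular $\|Z^r\|\le1$. Given $x=(x_{jl})$, let $D_j=\diag(x_{j1},\dots,x_{jN})$. The derivative of $(Fx)_{ik}$ with respect to $Z^1_{ij}$ is $Z^4_{kj}\big(Z^2D_j(Z^3)^T\big)_{ik}$. The sum of the squares of these derivatives over $i,j,k$ is at most
\[
U_{\max}^2\sum_j\|Z^2D_j(Z^3)^T\|_2^2\le U_{\max}^2\|x\|_2^2.
\]
The other three factors, and the matrix $F^T$, have the same structure. Lemma \ref{poinc} therefore applies with $\kappa=1/N$, and $\|F-\E F\|\prec1/N$.

(c) Let $\|v_r\|_\infty\le1$. The first sum in (\ref{err}) is $O_\prec(N^{1/2})$ by (a). For the second, put $D_r=\diag v_r$ and consider
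\[
\sum Q_{ijkl}v_1(i)v_2(j)v_3(k)v_4(l)=\re\Tr\big[(\iota U)^*D_1UD_4(\iota'U)^*D_3UD_2\big].
\]
This function of $U$ is $4\sqrt N$-Lipschitz. By (\ref{conc}), it deviates from its mean by more than $N^{1/2+\eps}$ with probability at most $2\exp(-cN^{1+2\eps})$. The deviation is multilinear in the $v_r$, so its maximum over the full cubes is attained at one of the $16^N$ choices of sign vectors. A union bound and the estimate for $\E Q$ complete the proof.
\end{proof}

Part (b) enters through the contraction
\be
\Theta(B,C)=\sum_{pq}\tau(\mathsf E_p,\mathsf E_q)\Tr(\mathsf E_pB\mathsf E_qC).
\ee
Let $S=(1-t)M+tJ/N$, which is bistochastic and has elements $O_\prec(1/N)$. For $B=vv'^T$ and $C=ww'^T$ we have $\Theta(B,C)=\tau(v\odot w',v'\odot w)$. By bilinearity, $\Theta(B,C)$ is equal to $\sum S_{ij}(B_{ii}C_{jj}+B_{ij}C_{ij})$ plus four terms of the types in (b). Hence, for all $B,C$ on $\V$,
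\be\label{theta}
\Theta(B,C)=\sum_{ij}S_{ij}B_{ii}C_{jj}+O_\prec\Big(\frac{\|B\|_2\|C\|_2}N\Big).
\ee

\section{The local law}

We prove Theorem \ref{local} for every $H_t$, with constants independent of $t$. Let $G=(H_t-z)^{-1}$ on $\V$, and define
\[
g=(G_{ii})_{i\le N},\quad s=\frac1N\Tr G,\quad u=g-s\one,\quad h=Sg,\quad \phi_i=\frac{\im g_i}\eta=\sum_j|G_{ij}|^2.
\]

\subsection{Two approximate identities}

The quantities to be estimated are
\be
X_0=\frac nN+zs+\frac1Ng^TSg,\qquad X_i=g_i+\sum_j(z+2h_j)G_{ij}^2\quad(1\le i\le N).
\ee
The first comes from $\Tr H_tG$. The second comes from $(GH_tG)_{ii}$, which we use in place of the usual $(H_tG)_{ii}$. This choice is what makes the Hilbert--Schmidt error in (\ref{theta}) small enough.

Let $\omega=\|z\one+2h\|_{\log N}+1/(N\eta)$. The $\ell^{\log N}$ norm is comparable to the maximum norm, and it is smooth here because $\im(z+2h_j)\ge\eta$.

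\begin{proposition}\label{approx}
Simultaneously for all $|E|\le N$, $1/N\le\eta\le20$ and $1\le i\le N$,
\be\label{XX}
X_0\prec\frac{\sqrt{\omega\im s}}{N\eta},\qquad X_i\prec\phi_i\sqrt{\frac\omega{N\eta}}.
\ee
\end{proposition}

\begin{proof}
Each of these quantities has the form
\[
X=\Tr H_tA+\nu\sum_{jk}S_{jk}G_{jj}A_{kk}.
\]
For $X_0$ we take $A=G/N$ and $\nu=1$. For $X_i$ we take $A=ww^T$, with $w$ the $i$-th column of $G$, and $\nu=2$. Put
\[
\phi=\frac{\im s}\eta,\qquad\Psi=\frac{\|G\|_2}N=\sqrt{\frac\phi N},\qquad\zeta=\sqrt{\frac\omega{N\eta}},\qquad K=\zeta\|A\|_2.
\]
The claim is that $X\prec K$. The average of the $h_j$ is $s$, so $\omega\ge\eta+2\im s+1/(N\eta)$. This implies
\be\label{elem}
\max\Big(\Psi,\ N^{-1/2},\ \frac1{N\eta}\Big)\le\zeta,\qquad\max\Big(1,\ \sqrt\phi,\ \frac\Psi\eta\Big)\le\frac\omega\eta.
\ee

We first bound gradients. Write $|\partial f|=\sqrt{N\Gamma(f)}$. If $df=\Tr(B\,dH_t)+\Tr(B'dS)$, then (\ref{max}) gives $|\partial f|\prec\|B\|_2+N^{-1/2}\|B'\|_2$. We use $dG=-G\,dH_t\,G$, $\|G\|\le1/\eta$ and $\|g\|_2^2\le N\phi$, and find
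\begin{align*}
|\partial h_j|&\prec\Psi/\eta+\sqrt\phi\prec\omega/\eta,\\
|\partial X_i|&\prec\phi_i+\phi_i\omega/\eta+\phi_i\max_j|\partial h_j|\prec\phi_i\omega/\eta,\\
|\partial X_0|&\prec\Psi\omega/\eta+N^{-1/2}\phi\prec\Psi\omega/\eta.
\end{align*}
The last line follows from $N\,dX_0=\sum_j(z+2h_j)\,dg_j+g^T(dS)g$. Moreover $|\partial\omega|\prec\omega/\eta$ and $\big|\partial\|A\|_2\big|\prec\|A\|_2/\eta$. In both cases, therefore,
\be\label{grad}
|\partial X|\prec\|A\|_2\,\omega/\eta,\qquad|\partial K|\prec K/\eta.
\ee

Fix an integer $k\ge1$ and let $\Phi=\bar X|X|^{2k-2}K^{-2k}$. Apply (\ref{ibp}) to each $\mathsf E_p$ with $f=A_p\Phi$, and sum over $p$. Since $\sum_p\Gamma((H_t)_p,A_p)=-\nu\Theta(G,A)$, we get
\[
\E|X/K|^{2k}=\E[X\Phi]=\E[\Xi\Phi]+\E\sum_pA_p\Gamma((H_t)_p,\Phi),
\]
where
\[
\Xi=\nu\sum_{ij}S_{ij}G_{ii}A_{jj}-\nu\Theta(G,A)+\sqrt{1-t}\,\Tr AR.
\]
By (\ref{theta}), (\ref{eigen}) and (\ref{elem}), we have $\Xi\prec(\Psi+N^{-1/2})\|A\|_2\prec K$. By Cauchy--Schwarz, (\ref{grad}) and (\ref{elem}),
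\[
\sum_pA_p\Gamma((H_t)_p,\Phi)\prec\frac{\|A\|_2|\partial\Phi|}N\prec|X/K|^{2k-2}+|X/K|^{2k-1}.
\]
Hence $\E|X/K|^{2k}\le1+N^\eps\,\E\big(|X/K|^{2k-1}+|X/K|^{2k-2}\big)$ for every $\eps>0$ and large $N$. The inequalities of H\"older and Markov now give $X\prec K$ at fixed $z$.

On the event $\|H_t\|\le N$, the ratio $X/K$ is $N^C$-Lipschitz in $z$. A union bound over a fine grid gives the simultaneous statement.
\end{proof}

\subsection{Proof of Theorem \ref{local}}

At $\eta=20$, Lemma \ref{poinc} gives $g_i-\E g_i\prec N^{-1/2}$, and $\E g_i=\E s$ by permutation invariance. Let $S^\circ=S-J/N$ and $L=N^\eps$, with $\eps$ small. We work on an event of probability at least $1-N^{-D}$ on which (\ref{XX}) holds with the factor $L$, and
\[
\|H_t\|\le L,\qquad\|S^\circ\|\le LN^{-1/2},\qquad\|u(E+20i)\|_\infty\le LN^{-1/2}\ \text{ for }|E|\le L.
\]
The rest of the argument is deterministic.

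Let $\Pi_0$ be the projection onto $\one^\perp$. We have $h=s\one+S^\circ u$, $\partial_zg_i=\sum_jG_{ij}^2$ and $1+zm+m^2=0$. Therefore
\begin{align}
(z+2s)\,\partial_zu+u&=\Pi_0\big[(X_i)_{i=1}^N-2(G\circ G)S^\circ u\big],\label{ode}\\
(s-m)(z+s+m)&=X_0+(N-n)/N-u^TS^\circ u/N.\label{quad}
\end{align}

Fix $|E|\le L$ and define
\[
\varrho=|z+2m|=|z^2-4|^{1/2},\qquad\Upsilon=\im m+\frac{L^{10}}{N\eta},\qquad\psi=\sqrt{\frac\Upsilon{N\eta}}.
\]
The function $\varrho$ increases with $\eta$, and $\varrho\ge\max(\eta+2\im m,\sqrt{2\eta})$. The function $\im m/\eta$ decreases and is at least $cL^{-2}$. So $\psi$ decreases and $\psi\ge cN^{-1/2}/L$. Let $\eta_E\ge1/N$ be the solution of $N\eta\varrho=L^{10}$. On $[\eta_E,20]$ we have $\Upsilon\le3\varrho/2$, and we claim that
\be\label{boot}
\max_i|g_i-m|\le\Upsilon/6.
\ee

At $\eta=20$ we have $|z+s+m|\ge20$, so (\ref{quad}) gives $|s-m|\le CL^2/N$. Thus (\ref{boot}) holds strictly there. Suppose that it holds on an interval $[\eta_1,20]$ with $\eta_1\ge\eta_E$. On that interval,
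\[
|z+2s|\ge\varrho/2,\quad|z+s+m|\ge\varrho/2,\quad\omega\le C\varrho,\quad\phi_i\le2\Upsilon/\eta,\quad|X_i|\le CL\varrho\psi/\eta.
\]
The norm of $G\circ G$, on both $\ell^2$ and $\ell^\infty$, is at most $\max_i\phi_i\le3\varrho/\eta$. Put $\theta=N^{-1/2}\|u\|_2$, so that $\|S^\circ u\|_\infty\le\|S^\circ u\|_2\le L\theta$. Equation (\ref{ode}) gives
\[
N^{-1/2}\|\partial_\eta u\|_2\le C\Big(\frac1\varrho+\frac L{\sqrt N\eta}\Big)\theta+\frac{CL\psi}\eta,\qquad
\|\partial_\eta u\|_\infty\le\frac{C\|u\|_\infty}\varrho+\frac{CL(\psi+\theta)}\eta.
\]
The functions $1/\varrho$ and $L/(\sqrt N\eta)$ have bounded integrals over $[1/N,20]$. We apply Gronwall's inequality downwards from $\eta=20$, to the first bound and then to the second. The result is
\be
\theta\le CL^2\psi,\qquad\|u\|_\infty\le L^4\psi\le\Upsilon/L.
\ee

Each term on the right of (\ref{quad}) is now at most $CL\sqrt{\Upsilon\varrho}/(N\eta)$. For the second term this follows from $\eta\le CL\sqrt{\Upsilon\varrho}$, and the third is at most $LN^{-1/2}\theta^2$. Hence
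\be\label{avg}
|s-m|\le\frac{CL}{N\eta}\sqrt{\frac\Upsilon\varrho}.
\ee
Together these estimates give $\max_i|g_i-m|\le2\Upsilon/L$, which improves (\ref{boot}). By continuity, (\ref{boot}) and (\ref{avg}) hold on all of $[\eta_E,20]$.

\emph{Smaller $\eta$, and eigenvectors.} The functions $\eta\im g_i$ and $\eta\im m$ increase with $\eta$. By (\ref{boot}), they are at most $3L^{10}/N$ for $\eta\le\eta_E$. In this range $|\partial_zs|$ and $|\partial_zm|$ are thus at most $3L^{10}/(N\eta^2)$. Integration gives $|s-m|\le CL^{10}/(N\eta)$ for all $0<\eta\le20$. If $v$ is a unit eigenvector with eigenvalue $E$, then $v(i)^2\le\eta_E\im g_i(E+i\eta_E)\le3L^{10}/N$.

\emph{The norm.} Let $2+L^{28}N^{-2/3}\le|E|\le L$, and choose $\eta$ with $N\eta\varrho=L^{20}$. Then $\varrho^3\ge L^{42}/N$. For $|E|\ge2$ one has $\im m\le C\eta/\varrho$, so
\[
N\eta\im m\le CL^{40}/(N\varrho^3)\le CL^{-2},\qquad\Upsilon/\varrho\le2L^{-10}.
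\]
By (\ref{avg}), $N\eta\im s\le CL^{-2}$. An eigenvalue at $E$ would give $N\eta\im s\ge1$, so there is none. Since $\eps$ was arbitrary, the theorem follows. \qed

\section{Bulk and edge statistics}

\subsection{Adding a Gaussian component}

In the bulk we use the scale $r=1/N$ around $E_N$. At the edge we use $r=N^{-2/3}$ and $E_N=2$. A \emph{local observable} is a function
\[
F(H)=\Phi\big(\Tr f_1(H),\dots,\Tr f_k(H)\big),\qquad f_j(x)=\varphi_j\big((x-E_N)/r\big),
\]
with traces taken on $\V$. The functions $\varphi_j$ and $\Phi$ are fixed and smooth, each $\varphi_j'$ has compact support, and the derivatives of $\Phi$ grow at most polynomially. In class CII each trace may refer to either block, and the two blocks receive independent matrices $W$.

\begin{proposition}\label{compare}
For every local observable, every $\eps>0$, $t\le1/2$ and large $N$,
\[
|\E F(H_t)-\E F(H)|\le N^{-1/2+\eps}\,t/r.
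\]
\end{proposition}

\begin{proof}
Differentiate in $t$ and integrate by parts in $U$ and in $W$. The GOE part of (\ref{tau}) cancels, and what remains is
\be\label{dF}
\frac d{dt}\E F(H_t)=-\frac12\E\sum_{pq}\Err(\mathsf E_p,\mathsf E_q)\,\partial_p\partial_qF-\frac1{2\sqrt{1-t}}\E\sum_pR_p\,\partial_pF.
\ee
In class CII the sums run over both blocks.

Let $\lambda_j,v_j$ be the eigenvalues and eigenvectors of $H_t$. The gradient of $\Tr f(H_t)$ is $\sum_jf'(\lambda_j)\,v_j\odot v_j$. Its Hessian is
\[
\sum_{jl}f'[\lambda_j,\lambda_l]\,(v_j\odot v_l)\otimes(v_j\odot v_l),
\]
where $f'[\cdot,\cdot]$ is the divided difference of $f'$. By the local law for $H_t$, there are $O_\prec(1)$ eigenvalues within distance $Cr$ of $E_N$, and $\sum_l(|\lambda_l-E_N|+r)^{-1}\prec N$. The divided difference vanishes unless one of its arguments, say $\lambda_j$, lies in the support of $f'$. It is then at most $Cr^{-1}(|\lambda_l-E_N|+r)^{-1}$. Hence
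\[
\sum_j|f'(\lambda_j)|\prec1/r,\qquad\sum_{jl}|f'[\lambda_j,\lambda_l]|\prec N/r.
\]

By delocalization and Proposition \ref{tensor}(c), $\Err$ is $O_\prec(N^{-3/2})$ on any four eigenvectors. The integrands in (\ref{dF}) are therefore
\[
O_\prec\big(N^{-3/2}(r^{-2}+N/r)+N^{-1/2}/r\big)=O_\prec(N^{-1/2}/r).\qedhere
\]
\end{proof}

Conditionally on $U$, the matrix $H_t$ has the form $V+\sqrt T\,W_n$. Here $V=\sqrt{1-t}\,H$, $T=tn/N$, and $W_n$ is an $n\times n$ GOE matrix with off-diagonal variance $1/n$. Write $m_V(z)=n^{-1}\Tr(V-z)^{-1}$. Let $\rho_T$ be the density of the free convolution of the spectral measure of $V$ with the semicircle law of variance $T$.

Below we fix an arbitrary sequence of matrices $H$ that satisfy the conclusions of Theorem \ref{local} with a sufficiently small $\eps$. Convergence along every such sequence implies convergence after averaging over $U$.

\subsection{Proof of Theorem \ref{bulk}}

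We use the following result of Landon, Sosoe and Yau \cite[Theorem 2.2]{LSY}. Suppose that $\|V\|\le n^C$, and that $c\le\im m_V(x+i\eta)\le C$ for $|x-E_N|\le\kappa$ and $\eta_*\le\eta\le10$. Suppose also that, for some $\delta>0$,
\[
\eta_*\ge n^{\delta-1},\qquad\kappa\le n^{-\delta},\qquad n^\delta\eta_*\le T\le n^{-\delta}\kappa^2.
\]
Then the correlation functions of $V+\sqrt T\,W_n$ at $E_N$, rescaled by $n\rho_T(E_N)$, converge vaguely to those of the GOE bulk process.

Take $t=N^{-2/3}$, $\eta_*=n^{-3/4}$ and $\kappa=n^{-1/10}$. The hypotheses follow from Theorem \ref{local}. By subordination \cite{biane}, a solution of $w-Tm_V(w)=E_N$ with $\im w>0$ gives $\rho_T(E_N)=\im w/(\pi T)$. For any small fixed $\delta'$, the local law gives $m_V(w)=m(E)+o(1)$ on the disc of radius $\delta'T$ around $E_N+Tm(E)$. By Rouch\'e's theorem this disc contains a solution. Hence $\rho_T(E_N)\to\rho(E)$, and the theorem holds for $H_t$. In class CII the two blocks of $H_t$ are independent given $U$, so their joint correlation functions factorize in the limit.

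A correlation function integrated against a product of smooth compactly supported functions is the mean of a polynomial in linear statistics, hence of a local observable. By Proposition \ref{compare}, replacing $H_t$ by $H$ changes it by $O(N^{-1/6+\eps})$. Such products determine vague convergence. \qed

\subsection{Proof of Theorem \ref{edge}}

We use the following result of Landon and Yau \cite[Theorem 2.2 and Lemma 2.3]{LY}, written for an upper edge $e$. Let $\eta_*=n^{-\delta_*}$ with $0<\delta_*\le2/3$. Suppose that $\|V\|\le n^C$ and that $V$ has no eigenvalue above $e+\eta_*$. Suppose that, for $\kappa=|x-e|\le1$ and $\eta_*\le\eta\le10$,
\[
\im m_V(x+i\eta)\asymp\begin{cases}\sqrt{\kappa+\eta},&x\le e,\\ \eta/\sqrt{\kappa+\eta},&x\ge e.\end{cases}
\]
Let $n^\delta\sqrt{\eta_*}\le T\le n^{-\delta}$ for some $\delta>0$. Then the $k$ largest eigenvalues of $V+\sqrt T\,W_n$, centered at the upper edge $e_T$ of $\rho_T$ and multiplied by $c_Tn^{2/3}$, have the GOE limit. Here
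\[
e_T=\xi-Tm_V(\xi),\qquad c_T=\big(-T^3m_V''(\xi)/2\big)^{-1/3},
\]
and $\xi$ is the solution of $Tm_V'(\xi)=1$ to the right of the spectrum of $V$.

Take $t=N^{-1/5}$, $\eta_*=n^{-9/20}$ and $e=2\sqrt{1-t}$. For $\eta\ge\eta_*$ the error in the local law is $o(\eta)$, so the hypotheses follow from Theorem \ref{local}.

It remains to locate $e_T$. Put $\tilde m(z)=(1-t)^{-1/2}m(z/\sqrt{1-t})$ and $\tilde s=(n/N)m_V$, so that $Tm_V=t\tilde s$. At $\xi_0=2-t$ one has
\[
\tilde m(\xi_0)=-1,\qquad\tilde m'(\xi_0)=1/t,\qquad\tilde m''(\xi_0)=-2/t^3,\qquad\xi_0-e\ge t^2/4.
\]
The function $\tilde s-\tilde m$ is analytic on the disc of radius $r_0=t^2/8$ around $\xi_0$. On its boundary, $|(z-\xi_0)^2-r_0^2|=2r_0|\im z|$ and $|\tilde s-\tilde m|\le CN^\eps/(N|\im z|)$. The maximum principle, applied to the product, gives $|\tilde s-\tilde m|\le CN^\eps/(Nt^2)$ on the disc of half the radius. There $|\tilde m''|\asymp t^{-3}$, and Cauchy's estimates yield
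\[
|\xi-\xi_0|+|e_T-2|\le\frac{CN^\eps}{Nt}=o(N^{-2/3}),\qquad|c_T-1|\le\frac{CN^\eps}{Nt^3}=o(1).
\]
So the theorem holds for $H_t$.

To return to $H$, fix $x_1,\dots,x_k$ and $\delta>0$. Choose smooth functions with
\[
1_{[x_j+\delta,\infty)}\le\varphi_j\le1_{(x_j,\infty)},\qquad1_{(-\infty,j-1]}\le\Phi_j\le1_{(-\infty,j)}.
\]
The local observable $\prod_j\Phi_j(\Tr f_j)$ lies between the indicator of $\{N^{2/3}(\lambda_j-2)\le x_j\text{ for all }j\le k\}$ and the same indicator with $x_j+\delta$. By Proposition \ref{compare}, its means for $H$ and $H_t$ differ by $O(N^{-1/30+\eps})$. Let $N\to\infty$ and then $\delta\to0$, using the continuity of the limiting distribution function. The lower edge is treated in the same way. \qed

\section{Unbalanced chiral ensembles}

We now prove Theorem \ref{global}, writing $\alpha$ for $\alpha_N$. Put $\sigma=1-\alpha^2$, $Y=U-\alpha I$, $y_i=Y_{ii}$ and $\hat M_{ij}=\langle Y_{ij},\iota Y_{ij}\rangle$. Then $M^\iota=\alpha^2+2\alpha\diag y+\hat M$. Let $\Pi$ be the projection onto $\V$. Up to a matrix of rank at most two, which does not affect the limit,
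\[
\sqrt\ell\,(M^\iota-\alpha^2)=\Lambda+\hat H,\qquad\Lambda=2\alpha\sqrt\ell\,\diag y,\qquad\hat H=\sqrt\ell\,\Pi\hat M\Pi.
\]
The variable $(1+U_{11})/2$ has the law $\mathrm{Beta}(\beta a/2,\beta b/2)$. Hence $\Lambda_{11}$ converges in distribution to a centered Gaussian $\Lambda_\infty$ of variance $4\alpha^2\sigma$.

The matrix $Y$ has mean zero, norm at most $2$, and the symmetries of $U$ used in Section 5. So (\ref{max}) and the proofs of Proposition \ref{tensor}(a,b) apply to $Y$ and to its tensor $Q^Y$, with $\sigma J/N$ in place of $J/N$. By (\ref{lapU}) and (\ref{lap}),
\[
\Delta\hat M=-\ell\hat M+\gamma(\sigma I-2\alpha\diag y)+\tfrac{\beta'}2(J-dd^T),\qquad d=\alpha\one+y.
\]
Thus $\hat H=-\ell^{-1}\Delta\hat H+R$ with $\|R\|\prec N^{-1/2}$. By (\ref{proj}), the form $\Gamma(\Tr A\hat H,\Tr B\hat H)$ equals
\[
2\sigma\sum|Y_{ij}|^2A_{ij}B_{ij}-2\sum Q^Y_{ijkl}A_{ij}B_{kl}-4\alpha\re\Tr\big[(A\circ\iota Y)Y(B\circ\iota Y)\big].
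\]

Only the last term is new. For real $B,C$, and up to transposing or exchanging them, its contributions to the contraction $\Theta(B,C)$ are multiples of
\[
\re\Tr\big[(C\circ\iota Y)Y(B\circ\iota Y)\big]\quad\text{and}\quad\re\Tr\big[(B\circ I)(\iota Y)(C\circ Y)(\iota Y)\big].
\]
Both are $O_\prec(N^{-1/2}\|B\|_2\|C\|_2)$. For matrices $B,C$ of bounded operator norm we conclude that
\be\label{theta2}
\Theta(B,C)=\sigma^2N^{-1}\Tr B\,\Tr C+O_\prec(N^{1/2}).
\ee

Fix $z$ in the upper half-plane, and define
\[
G=(\Lambda+\hat H-z)^{-1},\quad s=N^{-1}\Tr G,\quad s_N=\E s,\quad G_0=(\Lambda-z-\sigma^2s_N)^{-1}.
\]
For fixed $B$ we have $\Gamma(\Tr B\hat H)\prec\|B\|_2^2/N$ and $\Gamma(\Tr B\Lambda)\le4\|B\|_2^2$. The Poincar\'e inequality then gives $\operatorname{Var}s\to0$.

Now integrate by parts in $N^{-1}\E\Tr\hat HGG_0$. The derivative of $GG_0/N$ with respect to one $\Lambda_{kk}$ has Hilbert--Schmidt norm $O(1/N)$. By Cauchy--Schwarz, these $N$ derivatives together contribute $O_\prec(N^{-1/2})$, and so does $R$. The derivatives with respect to $\hat H$ give $-\Theta(G,GG_0)/N$. By (\ref{theta2}),
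\[
N^{-1}\E\Tr(\hat H+\sigma^2s_N)GG_0\to0.
\]
Since $G-G_0=-G_0(\hat H+\sigma^2s_N)G$, every limit point $s_\infty$ of $s_N$ satisfies
\be
s_\infty=\E\,(\Lambda_\infty-z-\sigma^2s_\infty)^{-1}.
\ee
The unique solution in the upper half-plane is the Stieltjes transform of the stated free convolution \cite{biane}. \qed

\section{Conclusions}

For the circular and balanced chiral ensembles, the resemblance to the GOE observed in \cite{ON} holds down to individual eigenvalues, provided that class CII is first split into its two blocks. Formula (\ref{second}) describes the second eigenvalue of these Markov chains, including its fluctuations. Both the radius of the spectrum and its shift can be read from the Laplacian identity (\ref{lap}).

For unbalanced signature, the diagonal of $M$ acts as a Gaussian random potential, and this accounts for the new densities. We have not determined the local statistics in that case. We expect GOE statistics in the bulk, while the extreme eigenvalues should be governed by the largest diagonal elements. The non-symmetric ensembles that come from the groups themselves are not treated here.

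\end{document}
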